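# The minimum dissipation of polymer replication at finite specificity and its optimal alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much free energy must be dissipated to copy a polymer when the specificity of the template is finite. The copier may be any autonomous linear reaction network in steady state in which the template acts as a catalyst, with no limit on size, slowness or proofreading. We assume that each transition state senses one template site and separates a match from a mismatch by at most $a\,k_BT$. For long, uniformly random templates we obtain the minimum dissipation per monomer exactly, for every alphabet size $m$, specificity $a$ and error fraction $x$. The minimum fuel consumption follows. If transition states sense up to $\ell$ sites, the lower bound is divided by $\ell$, so the unit efficiency recently found for one-step copying is out of reach at bounded $\ell$. For single-site sensing, the information per unit of dissipation, which excludes the assembly energy stored in the copy, has a single maximum in $m$. At high specificity and small error, with $\log(1/x)\ll e^{a/2}$, the minimum dissipation is asymptotic to $4\sqrt{m-1}\,e^{-a/2}\,k_BT$. The optimal alphabet then has five letters, and four letters come within $0.6\%$ of it.

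## 1 Introduction

A copy that has left its template stores free energy in its correlation with that template [1]. Making it costs this stored energy plus whatever the copying reactions dissipate. How small the second part can be at a given accuracy is a question that goes back to the analyses of kinetic proofreading [2] by Bennett [3] and by Ehrenberg and Blomberg [4].

Our starting point is the work of Hernández [5], who treated the template copying ensemble of Genthon et al. [6] as a communication channel. In that ensemble a chain of length $L$ is assembled in one step, and each mismatch slows the step by a factor $e^{-a}$. Hernández found an alphabet size that maximizes information per unit of fuel. He also asked for the relation between information and entropy production, and for an optimization over proofreading architectures. Here we carry out that optimization over all architectures.

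Earlier results approach the problem from two sides. Ouldridge and ten Wolde [1] predicted that autonomous copiers lose their specificity in the reversible limit, and efficiencies below one were found in particular models [7]. Yu, Kolomeisky and Igoshin [8] minimized the number of futile cycles in multistage proofreading schemes. Ravi [9] proved a dissipation bound proposed in [10], for networks of any topology in which the right and wrong substrates follow parallel branches. The minimum total dissipation is determined there only within linear response. On the other side, Qureshi, Poulton and Ouldridge [11] showed that no minimum dissipation exists when specificity is unlimited. Genthon et al. [12] then showed that the one-step ensemble reaches unit efficiency as $L\to\infty$ even at finite specificity.

We obtain three main results. First, when each transition state senses one site, we find the exact minimum dissipation per monomer for long chains, and with it the minimum fuel (Theorem 1). Second, we deduce the alphabet size that maximizes information per unit of dissipation (Theorem 2). It tends to a pure number, close to five, in the limit of specific and accurate copying. Third, we show that the number of sites sensed at once is what reconciles [1] with [12] (Propositions 4 and 5).

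## 2 Templates and copies in a general reaction network

We set $k_BT=1$. As in [5], the template $T$ is uniform on $\{1,\dots,m\}^L$, and the copy $S$ lies in the same set. Brackets $\langle\cdot\rangle$ denote the average over templates.

A *network* is a finite connected graph of reversible first-order reactions, with parallel reactions allowed. Its states are a reservoir state $o$, the $m^L$ finished copies, and any number of intermediates. Monomers, fuel and catalysts are held at fixed concentrations, as in [6, 11]. In the presence of template $t$, a reaction $e$ from $v$ to $w$ has the positive rates

$$k_e^+(t)=k_e^+\,b_e(t)\,e^{G_v(t)},\qquad k_e^-(t)=k_e^-\,b_e(t)\,e^{G_w(t)}.\tag{1}$$

Here $G_v(t)$ is the contribution of the template to the free energy of state $v$, and $-\log b_e(t)$ is its contribution to that of the transition state. We require $G_v=0$ for the reservoir and the finished copies, which are not bound to the template. The other $G_v(t)$ are arbitrary. So are the constants $k_e^\pm$, which means that any reaction may be driven by fuel.

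A reaction *reads* site $i$ if $b_e$ depends on $t_i$. Two parameters limit the recognition of the template.

- The network has **footprint** $\ell$ if each reaction reads at most $\ell$ sites. This counts every site that affects the transition state, including pairs that merely remain bound during the reaction.
- It has **specificity** $a$ if, whenever all sites but one are fixed, $b_e$ takes a common value on all letters except possibly one. On that letter it may differ by a factor in $[e^{-a},e^{a}]$.

For example, $b_e=e^{-ad}$, where $d$ counts the mismatches among $\ell$ pairs, has footprint $\ell$ and specificity $a$. The one-step model [6] has $\ell=L$. Hopfield's scheme and its multistage versions, applied one site at a time, have $\ell=1$.

The reservoir has population $N_o=1$. Finished copies are removed at a sequence-independent rate $\gamma>0$. Removal represents harvesting, or spontaneous disassembly when spontaneous assembly is negligible. The steady populations $N_v(t)$ are unique and positive. With $N(t)=\sum_sN_s(t)$, the channel is $p(s|t)=N_s(t)/N(t)$. Its *error fraction* is $L^{-1}\sum_i\Pr(S_i\ne T_i)$.

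Let $\phi_e^\pm(t)$ be the one-way fluxes divided by the production rate $\gamma N(t)$. The dissipation per copy is the usual entropy production [13],

$$\Sigma=\sum_e\langle\Sigma_e\rangle,\qquad \Sigma_e(t)=(\phi_e^+-\phi_e^-)\log\frac{\phi_e^+}{\phi_e^-}.$$

Removal is not charged to $\Sigma$. The heat per copy is $Q=\sum_e\langle\phi_e^+-\phi_e^-\rangle\log(k_e^+/k_e^-)$. If $\Delta\mu_r$ is the assembly free energy per monomer, local detailed balance gives the fuel free energy per copy as $E=Q+L\Delta\mu_r$.

A net current $1$ leaves $o$, a net current $p(s|t)$ enters $s$, and currents are conserved elsewhere. Summation by parts gives

$$\Sigma=Q+H(S|T)-\langle\log N\rangle.\tag{2}$$

With the equilibrium population $N_{\rm eq}=m^Le^{-L\Delta\mu_r}$, this reads

$$E=\Sigma+\big[L\log m-H(S|T)\big]+\langle\log(N/N_{\rm eq})\rangle.\tag{3}$$

Dropping $\Sigma$ leaves a bound of the form obtained in [12]. Our task is to find the least possible $\Sigma$.

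We write $x_r=1-1/m$ for the error fraction of random copies, and $x_a=(m-1)/(e^a+m-1)$ for that of accurate copies in [6]. With $H(x)$ the binary entropy, let

$$h(x)=H(x)+x\log(m-1),\qquad D_m(x)=\log m-h(x).$$

If the error fraction is at most $x<x_r$, Fano's inequality gives $H(S|T)\le Lh(x)$ and $I(T;S)\ge LD_m(x)$. Thus $D_m(x)$, the information per monomer computed in [5], is guaranteed by accuracy $x$.

## 3 Minimum dissipation in the ensemble

Throughout, $q=1-p$ and $\omega=\sinh(a/2)$. Define

$$\boxed{\;\sigma_m(a,x)=\int_{1/m}^{1-x}(1-x-p)\,\kappa(p)\,dp,\qquad \kappa(p)=\frac{1+\sqrt{1+4\omega^2pq}}{2\omega^2p^2q^2}.\;}\tag{4}$$

**Theorem 1.** *Let $m\ge2$, $a>0$ and $0<x<x_r$. Consider networks of specificity $a$ with error fraction at most $x$.*

*(i) For every $L$, every such network of footprint $\ell$ satisfies $\Sigma/L\ge\sigma_m(a,x)/\ell$.*

*(ii) For footprint one, the infimum of $\Sigma/L$ tends to $\sigma_m(a,x)$ as $L\to\infty$.*

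*(iii) For footprint one, require also that $N(t)\ge\max(1,N_{\rm eq})$ for all $t$. Then, as $L\to\infty$, the infimum of $E/L$ tends to*

$$\max(\log m,\Delta\mu_r)-h(x)+\sigma_m(a,x).\tag{5}$$

The requirement in (iii) corresponds to the accurate phase of [5, 6]: the copies neither die out nor are outnumbered by the random equilibrium population.

### 3.1 The lower bound

We assign to each state a convex function of its populations under the $m$ choices of one template letter. We then show that no reaction can increase this function by more than it dissipates. Ravi [9] uses convex certificates of a related kind. Fixing the other sites is the standard direct-sum device of information theory.

Call $\Phi:(0,\infty)^m\to\mathbb R$ a *potential* if it is $C^2$, convex, homogeneous of degree one, and zero at $\mathbf 1=(1,\dots,1)$. Call it *compatible* with $b\in(0,\infty)^m$ if

$$\sum_c\frac{b_cz_c^2}{u_c}+\sum_{c,c'}b_cz_c\,\partial_c\partial_{c'}\Phi(u)\,z_{c'}\ge0\qquad\text{for all }u\in(0,\infty)^m,\ z\in\mathbb R^m.\tag{6}$$

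Given a site $i$ and the letters $t_{-i}$ at the other sites, let $t^c$ be the template with letter $c$ at $i$. Let $P_s$ be the vector with entries $P_s(c)=p(s|t^c)$.

**Lemma 1.** *Suppose a network has footprint $\ell$, and a potential $\Phi$ is compatible with $(b_e(t^c))_c$ for all $e$, $i$ and $t_{-i}$. Then*

$$m^{-L}\sum_i\sum_{t_{-i}}\sum_s\Phi(P_s)\le\ell\,\Sigma.\tag{7}$$

*Proof.* Fix $i$ and $t_{-i}$. Give each state $v$ the vector

$$U_v(c)=\frac{N_v(t^c)\,e^{G_v(t^c)}}{\gamma N(t^c)}.$$

For a reaction $e$ from $v$ to $w$, put $u=k_e^+U_v$, $u'=k_e^-U_w$ and $b_c=b_e(t^c)$. Its one-way fluxes are $b_cu_c$ and $b_cu'_c$, and its net current is $J_e(c)=b_c(u_c-u'_c)$.

Integrate (6) along the segment from $u'$ to $u$, with $z=u-u'$. This gives

$$\sum_cJ_e(c)\log\frac{u_c}{u'_c}+J_e\cdot\big[\nabla\Phi(u)-\nabla\Phi(u')\big]\ge0.$$

Since $\nabla\Phi$ is homogeneous of degree zero,

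$$J_e\cdot\big[\nabla\Phi(U_w)-\nabla\Phi(U_v)\big]\le\sum_c\Sigma_e(t^c).\tag{8}$$

If $e$ does not read site $i$, then $b_c$ is constant, and the left side of (8) is at most zero by convexity.

By conservation of currents, the left sides of (8) sum to

$$\sum_sP_s\cdot\nabla\Phi(U_s)-\mathbf 1\cdot\nabla\Phi(U_o).$$

We have $U_s=P_s/\gamma$, so Euler's identity turns the first sum into $\sum_s\Phi(P_s)$. Convexity and Euler's identity also give $\mathbf 1\cdot\nabla\Phi(U_o)\le\Phi(\mathbf 1)=0$. Hence

$$\sum_s\Phi(P_s)\le\sum_{e\text{ reads }i}\ \sum_c\Sigma_e(t^c).$$

Sum over $t_{-i}$ and $i$. Each reaction is counted at most $\ell$ times. ∎

**Lemma 2.** *There is a symmetric potential $\Phi$ that is compatible with every $b$ allowed by specificity $a$ and has the following property. The function*

$$g(p)=\Phi\Big(p,\frac{q}{m-1},\dots,\frac{q}{m-1}\Big)$$

*satisfies $g(1/m)=g'(1/m)=0$ and $g''=\kappa$ on $[1/m,1)$. In particular, $g(1-x)=\sigma_m(a,x)$.*

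*Proof.* For $\alpha,\beta>0$ let

$$K(\alpha,\beta)=\frac{\alpha+\beta+\sqrt{(\alpha+\beta)^2+4\omega^2\alpha\beta}}{2\omega^2},$$

the positive root of $\omega^2K^2=(\alpha+\beta)K+\alpha\beta$. If $0\le W\le K(\alpha,\beta)$ and $|\log(b_1/b_2)|\le a$, then for all real $f_1,f_2$,

$$b_1\alpha f_1^2+b_2\beta f_2^2+W(b_1f_1-b_2f_2)(f_1-f_2)\ge0.\tag{9}$$

Indeed, the diagonal coefficients of this quadratic form are positive. Its determinant is nonnegative because

$$(\alpha+W)(\beta+W)\ge(1+\omega^2)W^2\ge\frac{(b_1+b_2)^2}{4b_1b_2}\,W^2.$$

Now define the continuous, symmetric, homogeneous function

$$W(u,v)=\min\Big\{K\Big(\frac u{m-1},v\Big),\,K\Big(\frac v{m-1},u\Big)\Big\}.$$

When $u\ge v$ the first entry is the minimum. The two pairs of arguments have the same product, and the sum of the first pair is no larger.

Let $\psi$ solve $r^2\psi''(r)=W(r,1)$ with $\psi(1)=\psi'(1)=0$. The function $r\psi(1/r)$ solves the same initial value problem, so $\Psi(u,v)=v\psi(u/v)$ is symmetric. Its Hessian is $W(u,v)\,\xi\xi^{\mathsf T}$, where $\xi=(1/u,-1/v)$. Therefore

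$$\Phi(u)=\sum_{c<c'}\Psi(u_c,u_{c'})$$

is a symmetric potential. With $z_c=u_cf_c$, the left side of (6) becomes

$$\sum_cb_cu_cf_c^2+\sum_{c<c'}W(u_c,u_{c'})(b_cf_c-b_{c'}f_{c'})(f_c-f_{c'}).$$

By symmetry we may assume $b_2=\dots=b_m$. Pairs that do not contain the letter $1$ contribute nonnegative terms. Split $b_1u_1f_1^2$ into $m-1$ equal parts. What remains is a sum over $c\ne1$ of forms (9), with $\alpha=u_1/(m-1)$ and $\beta=u_c$. This proves compatibility.

Finally, $g(p)=(m-1)\Psi(p,q/(m-1))$, which vanishes with its derivative at $p=1/m$. For $p\ge1/m$ we have $(m-1)W(p,q/(m-1))=K(p,q)$. Hence $g''(p)=K(p,q)/(pq)^2=\kappa(p)$. ∎

*Proof of Theorem 1(i).* Write $|P_s|=\sum_cP_s(c)$. Averaging over permutations of the letters other than $s_i$ and using convexity gives

$$\Phi(P_s)\ge|P_s|\,g\big(P_s(s_i)/|P_s|\big).$$

The weights $m^{-L}|P_s|/L$ sum to one over $(i,t_{-i},s)$. Under these weights, the mean of $P_s(s_i)/|P_s|$ is one minus the error fraction. The function $g$ is convex on $(0,1)$ and increasing on $[1/m,1)$. By Jensen's inequality, the left side of (7) is at least $Lg(1-x)$. ∎

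### 3.2 Networks that attain the bound

The optimal copier makes many weak readings of each site, always testing the letter that is currently most probable. This is the follow-the-leader rule of Posner and Rumsey [14] and Zigangirov [15]. Simchi, Kochman and Sabag [16] proved that it minimizes search time among Gaussian channels with a uniform prior. We first build a driven protocol for one site and then make it autonomous.

*Proof of Theorem 1(ii) and (iii).* Fix $x'\in(0,x)$. In Steps 1 and 2, $T$ and $S$ are single letters.

**Step 1: one weak reading.** Suppose the letter $c$ has current probability $p$. Use the index $j=1$ for $T=c$ and $j=2$ for $T\ne c$. Put

$$b_1=e^{a/2},\qquad b_2=e^{-a/2},\qquad \lambda=\sqrt{\frac{pb_2+qb_1}{pb_1+qb_2}}.$$

We have $b_1b_2=1$, $(b_1-b_2)^2=4\omega^2$ and $(pb_1+qb_2)(pb_2+qb_1)=1+4\omega^2pq$. Expanding the squares then gives

$$pb_1(b_2+\lambda)^2+qb_2(b_1+\lambda)^2=\kappa(p)\,p^2q^2\lambda\,(b_1-b_2)^2.\tag{10}$$

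Take a two-state switch, initially uniform, with rate $b_j\theta$ for $0\to1$ and rate $b_j(1-\theta)$ for $1\to0$. Drive it with

$$\theta(\tau)=\tfrac12+\epsilon e^{\lambda\tau},\qquad -1/\epsilon\le\tau\le0,$$

and then freeze it. The probability $y_j$ of state $1$ obeys $\dot y_j=b_j(\theta-y_j)$, so

$$y_j(\tau)=\frac12+\frac{\epsilon b_j}{b_j+\lambda}\,e^{\lambda\tau}+O(\epsilon e^{-\lambda/\epsilon}).$$

The entropy produced is

$$\int b_j(\theta-y_j)\log\frac{\theta(1-y_j)}{(1-\theta)y_j}\,d\tau=\frac{2\epsilon^2b_j\lambda}{(b_j+\lambda)^2}\,(1+o(1)).$$

By Bayes' rule, the probability $p'$ of $c$ given the frozen switch has mean $p$ and variance

$$\operatorname{Var}p'=4p^2q^2\epsilon^2\,\frac{\lambda^2(b_1-b_2)^2}{(b_1+\lambda)^2(b_2+\lambda)^2}\,(1+o(1)).$$

Average the entropy production over $j$ and apply (10). The result is

$$\text{mean entropy production}=\tfrac12\kappa(p)\operatorname{Var}p'\,(1+o(1)).\tag{11}$$

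These estimates hold as $\epsilon\to0$, uniformly for $p$ in compact subsets of $(0,1)$.

**Step 2: one site.** Take a register of $n=\lceil\epsilon^{-3}\rceil$ independent uniform switches and use them in turn. Each tests the most probable letter given the earlier switches, with ties broken in a fixed order. Once some letter has probability at least $1-x'$, the remaining switches stay idle. Let $Y$ be the final register, and let $S=S(Y)$ be the most probable letter.

A reading multiplies the weight of the leader, relative to all other letters, by a factor in $[e^{-C\epsilon},e^{C\epsilon}]$ for a constant $C$. By induction, the weights of the nonleading letters stay within a factor $e^{C\epsilon}$ of one another. Indeed, a leader that loses its place falls below the new leader by at most that factor.

The posterior $u$ therefore stays in a compact subset of the open simplex. Up to permutation, it is within $O(\epsilon)$ of $(p,q/(m-1),\dots,q/(m-1))$ with $p\ge1/m$. A reading of $c$ moves it by $(p'-p)(\mathbf e_c-u)/q$, where $\mathbf e_c$ is a unit vector. This displacement has mean zero.

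By Taylor's theorem, Lemma 2 and uniform continuity of the Hessian, the mean increase of $\Phi(u)$ is $\frac12\kappa(p)\operatorname{Var}p'\,(1+o(1))$. This matches (11), and it is at least a constant times $\epsilon^2$.

Since $\Phi$ is bounded on the compact set, the expected number of readings is $O(\epsilon^{-2})$. The threshold is thus reached with probability $1-O(\epsilon)$, and the overshoot is $O(\epsilon)$. Let $\Sigma_1$ be the total mean entropy production. Summing over the readings, we obtain as $\epsilon\to0$

$$\Sigma_1\to\sigma_m(a,x'),\qquad \Pr(S\ne T)\to x',\qquad H(T|Y)\to h(x').$$

The mean final posterior is uniform, so

$$\frac1m=(1-x')\Pr(S=c)+\frac{x'}{m-1}\Pr(S\ne c)+o(1).$$

As $x'\ne x_r$, this forces $\Pr(S=c)\to1/m$ and $H(S)\to\log m$.

The mean heat $Q_1$ of the protocol satisfies $\Sigma_1=Q_1+H(Y|T)-n\log2$. Because $S$ is a function of $Y$,

$$Q_1-n\log2+H(Y|S)=\Sigma_1-H(T|Y)+\log m-H(S)\ \longrightarrow\ \sigma_m(a,x')-h(x').\tag{12}$$

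**Step 3: an autonomous network.** Fix a small $\epsilon$, and let $\rho(y)=\Pr(Y=y\mid S=S(y))>0$. Divide the duration of the protocol into $M$ intervals of length $\Delta$, with $M$ a multiple of $n$.

The intermediates are the pairs $(k,\mathbf y)$. Here $k\in\{1,\dots,M\}$ is the position of a clock, and $\mathbf y=(y^1,\dots,y^L)$ holds one register for each site. At position $k$, every register has the rates of the protocol at the end of interval $k$. These flips each read one site, with specificity $a$. The other reactions read nothing:

| Reaction | Forward rate | Backward rate |
|---|---|---|
| $o\to(1,\mathbf y)$ | $2^{-nL}$ | $1/L$ |
| $(k,\mathbf y)\to(k+1,\mathbf y)$ | $1/\Delta$ | $1/L$ |
| $(M,\mathbf y)\to(S(y^1),\dots,S(y^L))$ | $1/\Delta$ | $L^{-1}\prod_i\rho(y^i)$ |

We take all $G_v=0$ and $\gamma=1$. The last reaction erases the registers, so the product is the bare sequence.

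Steady fluxes equal the expected jump counts of a walker that leaves $o$ and is followed until it returns or is removed. Its progress through the reactions in the table is a birth–death chain with backward rate $1/L$, unaffected by the registers or the template. Hence $N=1-O(1/L)$, independently of $t$. Here and below, constants may depend on $\epsilon$ and $M$.

A backward step occurs with probability $O(1/L)$. Given that one occurs, the expected lifetime and the expected number of jumps from the table are $O(1)$. Each such jump carries heat $O(L)$, and flips exchange heat at a rate $O(L)$. These walkers therefore contribute $O(1)$ to $Q$.

A walker with no backward step has heat

$$-nL\log2+(\text{heat of all flips})-\sum_i\log\rho(y^i)+O(\log L).$$

Apart from the last term this is a sum over sites, so its mean involves only the clock and one register.

As $L\to\infty$, the holding times of the clock become independent exponentials of mean $\Delta$. The law $\pi_k$ of one register on leaving position $k$ then satisfies $\pi_k=\pi_{k-1}+\Delta\,\mathcal L_k\pi_k$, where $\mathcal L_k$ is its rate matrix. Its mean heat at that position is $\Delta$ times the heat rate in the law $\pi_k$.

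This is the implicit Euler scheme for the protocol of Step 2, whose rates are bounded and piecewise smooth. As $M\to\infty$, the final law converges to that of $Y$, and the mean heat of the flips converges to $Q_1$. Thus $Q/L$ tends to the left side of (12).

We now take the limits in the order $L\to\infty$, $M\to\infty$, $\epsilon\to0$. The error fraction tends to $x'<x$, and $Q/L$ tends to $\sigma_m(a,x')-h(x')$. By (2) and Fano's inequality, $\limsup\Sigma/L\le\sigma_m(a,x')$. Letting $x'\uparrow x$ proves (ii).

For (iii), the lower bound follows from (3), part (i) and $H(S|T)\le Lh(x)$. For the upper bound, multiply all rates out of $o$ by $\max(1,N_{\rm eq})/N$. This leaves the channel unchanged, gives the required population, and adds the logarithm of that factor to $Q$. Then $E/L=Q/L+\Delta\mu_r$ tends to (5). ∎

### 3.3 The optimal alphabet

By (5), the best ratio of guaranteed information to fuel, for footprint one and long chains, is

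$$\frac{D_m}{D_m+\sigma_m+\max(0,\Delta\mu_r-\log m)}.$$

The last term in the denominator is the one responsible for the optimum $m\approx e^{\Delta\mu_r}$ in [5]. It is stored in the copy, whereas $\sigma_m$ is lost during copying. We study $D_m/\sigma_m$, the information per unit of dissipation. It has the same maximizer as the ratio above when $\Delta\mu_r\le\log2$, or when the last term is treated as recoverable.

We regard $m\ge2$ as a real variable and put $\nu_m=(m-1)/m^2$. Replacing $\kappa$ in (4) by $(pq)^{-1}$ gives $D_m$. Replacing it by $(pq)^{-3/2}$ or $(pq)^{-2}$ gives, respectively,

$$A_m=\frac{2\big(\sqrt{(m-1)(1-x)}-\sqrt x\big)^2}{\sqrt{m-1}},$$

$$B_m=(1-2x)\log\frac{(m-1)(1-x)}{x}+(m-2)\Big(1-\frac{mx}{m-1}\Big).$$

The quantity $2B_m$ is the search time of [14–16].

**Theorem 2.** *Let $a>0$ and $0<x<1/2$.*

*(i) The ratio $D_m/\sigma_m$ increases strictly up to a point $m^*(a,x)>2$ and decreases strictly after it.*

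*(ii) Whatever the value of $a$, we have $m^*>m$ if $\sqrt{\nu_m}\,A_m>D_m$, and $m^*<m$ if $\nu_mB_m<D_m$.*

*(iii) Let $a\to\infty$ and $x\to0$ with $e^{-a/2}\log(1/x)\to0$. Then, for each fixed $m$,*

$$\sigma_m(a,x)\sim4\sqrt{m-1}\;e^{-a/2}.\tag{13}$$

*Moreover, $m^*$ tends to the root $4.92\ldots$ of $m\log m=2(m-1)$, and the best integer is eventually $5$.*

*Proof.* Let $\Gamma(y)=(1+\sqrt{1+4\omega^2y})/(2\omega^2y)$. This function is strictly decreasing, and $\kappa(p)=\Gamma(pq)/(pq)$. Differentiating the integrals gives $\partial_mD_m>0$ and $\partial_m\sigma_m=\Gamma(\nu_m)\,\partial_mD_m$. So $\partial_m(\sigma_m/D_m)$ has the sign of

$$Z(m)=\Gamma(\nu_m)D_m-\sigma_m.$$

We have $Z'(m)=D_m\,\partial_m\Gamma(\nu_m)>0$ for $m>2$. Also $Z(2)<0$, because $pq<\nu_2$ for $p\ne1/2$.

The ratio $\sigma_m/D_m$ is the mean of $\Gamma(pq)$ under the probability density $(1-x-p)/(pq\,D_m)$ on $[1/m,1-x]$. The function $\Gamma$ is concave in the variable $1/y$ and convex in the variable $1/\sqrt y$. Jensen's inequality gives

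$$\Gamma(D_m^2/A_m^2)\le\sigma_m/D_m\le\Gamma(D_m/B_m).$$

The two conditions in (ii) therefore imply $Z(m)<0$ and $Z(m)>0$, respectively. The second holds for large $m$, since $\nu_mB_m$ is bounded and $D_m\to\infty$. This proves (i) and (ii).

Next, $1/(\omega\sqrt y)\le\Gamma(y)\le1/(\omega\sqrt y)+1/(\omega^2y)$, so

$$A_m/\omega\le\sigma_m\le A_m/\omega+B_m/\omega^2.$$

In the stated limit this gives (13), and

$$\omega Z(m)\to\frac{m\log m-2(m-1)}{\sqrt{m-1}}.$$

Since $Z$ is increasing, its zero converges to the zero of this limit. By (i) the best integer is eventually $4$ or $5$. It is $5$ because $\frac12\log5>\frac1{\sqrt3}\log4$. ∎

In this limit the information per unit of dissipation is proportional to $\log m/\sqrt{m-1}$, which has a broad maximum:

| $m$ | 2 | 3 | 4 | 5 | 6 | 8 | 20 |
|---|---|---|---|---|---|---|---|
| Fraction of the value at $m=5$ | 0.861 | 0.965 | 0.995 | 1 | 0.996 | 0.977 | 0.854 |

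Small alphabets are also optimal outside this limit. Substitution in (ii) shows that, for every $a>0$:

- $3<m^*<5$ at $x=10^{-2}$;
- $4<m^*<8$ at $x=10^{-4}$;
- $4<m^*<13$ at $x=10^{-9}$.

The fuel threshold of [5] is (5) at $x=x_a$ with $\sigma_m$ replaced by $ax_a$, since $\log(1-x_a)=ax_a-h(x_a)$. For large $a$, the quantity $ax_a\sim(m-1)ae^{-a}$ is smaller than (13). No network of footprint one then reaches that threshold.

## 4 Extensions

Two of the constructions below join short copiers into long ones. Suppose a network has $N(t)$ independent of $t$. It draws from its reservoir state a current proportional to the population there, with a coefficient that we can set by rescaling all its rates. If we attach one such network to each finished copy of another network, it acts exactly as removal. The two networks then copy consecutive blocks, and their dissipations and error counts add.

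### 4.1 Sequential Proofreading

The network of Section 3.2 reads all sites in parallel under a shared clock. At high accuracy a proofreading ladder, similar to those of [17], does almost as well. Its forward reactions favor the right monomer and its backward reactions favor the wrong ones.

**Proposition 3.** *Let $e^a>3$ and $0<x\le1/(1+e^a)$. For every $L$ there is a network of footprint one and specificity $a$ that copies the sites one after another, has error fraction $x$, and satisfies*

$$\Sigma/L\le\sigma_m(a,x)+\frac4{e^a-3}.$$

The excess is negligible compared with (13).

*Proof.* It suffices to take $L=1$, provided $N$ is independent of $t$. For each letter $c$, join $o$ to the copy $c$ by a chain of states. Index them by a grid of small spacing $\delta$ from $p=1/m$, which is $o$, to $p=1-x$, which is the copy.

We prescribe the population $mp$ on the chain with $c=t$ and $mq/(m-1)$ on the others. We take $\gamma=1$ and all $G_v=0$, so that $N=m$. After dividing by $N$ and adding up the wrong chains, the populations are $(p,q)$. They are stationary if every link carries the currents $(1-x,x)$.

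Given $f_1<f_2$, put a reaction from $p$ to $p+\delta$ with

$$k^-=pq(f_2-f_1)/\delta,\qquad k^+=k^-+pf_1+qf_2.$$

Give it the factor $b_1$ for a match and $b_2$ for a mismatch. It carries the currents $J=(b_1pf_1,\,b_2qf_2)$ and dissipates

$$\frac{J_1f_1+J_2f_2}{f_2-f_1}\,\frac{\delta}{pq}\,(1+O(\delta)).\tag{14}$$

Take $\{b_1,b_2\}=\{e^{a/2},e^{-a/2}\}$ in either order, with $\lambda$ given by the formula of Step 1. Identity (10) holds for both orders. Let $f$ be a multiple of $(b_2+\lambda,\,b_1+\lambda)$ with the sign of $b_1-b_2$. By (10), the dissipation (14) is then $\kappa(p)(qJ_1-pJ_2)\delta$ to leading order.

Call $qJ_1/(pJ_2)$ the *gain* of a current vector. For $b_1>b_2$ the currents are positive, with gain $r_+=(1+b_1\lambda)/(1+b_2\lambda)>1$. For $b_1<b_2$ they are negative, with gain below one. The required vector $(1-x,x)$ has gain $r=(1-x)q/(xp)\ge1$.

If $r\ge r_+$, the required vector is a nonnegative combination of these two. Two parallel reactions then carry it, and they dissipate $\kappa(p)(1-x-p)\delta$ to leading order. As $\delta\to0$, these links contribute at most $\sigma_m(a,x)$.

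Suppose instead that $r<r_+$. The hypothesis on $x$ gives $e^aq/p\le r$, so with $b_1=e^{a/2}$,

$$r<1+b_1\lambda\le1+\sqrt{1+e^aq/p}\le1+\sqrt{1+r}.$$

Hence $r<3$. Use a single reaction with $b_1>b_2$ and $J=(1-x,x)$, for which $f_1/f_2=re^{-a}<1$. Since $dp/(pq)=|dr|/r$ and $x\le re^{-a}$, formula (14) bounds the limiting contribution of these links by

$$\int_1^3\frac{2\,dr}{e^a-r}<\frac4{e^a-3}.$$

The error terms are uniform on $[1/m,1-x]$, so a sufficiently small $\delta$ proves the claim. ∎

### 4.2 Wide Footprints and the One-Step Model

In the accuracy range of the one-step model, the factor $1/\ell$ in Theorem 1(i) has the right order. The proof applies the choice of time scales in [12] to blocks.

**Proposition 4.** *Let $x_a<x<x_r$. There is a constant $C=C(m,a,x)$ such that, for all large $\ell$ and all multiples $L$ of $\ell$, some network of footprint $\ell$ and specificity $a$ has error fraction at most $x$ and $\Sigma/L\le C/\ell$.*

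*Proof.* It suffices to treat one block. Choose $x'\in(x_a,x)$ and put $d_0=\lceil x'\ell\rceil$. Join $o$ to each copy by a reaction with both rates equal to $e^{-a(d-d_0)}$, where $d$ is the number of mismatches. With $\gamma=1$ we get $N_s=1/(1+e^{a(d-d_0)})$, and $N$ does not depend on $t$. Then

$$\Sigma=\mathbb E\log\big(1+e^{a(d-d_0)}\big)\le\log2+a\,\mathbb E(d-d_0)_+.$$

For $d\ge d_0$, the number of sequences at distance $d+1$ is at most $(m-1)(1-x')/x'$ times the number at distance $d$. This factor equals $\vartheta e^a$ with $\vartheta<1$, because $x'>x_a$. Hence $\Pr(d=d_0+k)\le2\vartheta^k$. So $\Sigma$ is bounded independently of $\ell$, and the error fraction is at most $x'+O(1/\ell)$. ∎

### 4.3 An Efficiency Bound for Arbitrary Pairing Rules

Lemma 1 also bounds the mutual information itself, without assuming that all mismatches are alike. For infinitesimal changes of barriers, dissipation is known to bound the response of currents [18]. The next result concerns finite changes.

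**Proposition 5.** *Suppose a network has footprint $\ell$, and changing one template letter changes each $\log b_e$ by at most $a$. Then*

$$I(T;S)\le\ell\,\sinh^2(a/4)\;\Sigma.$$

*If also $N(t)\ge N_{\rm eq}$ for all $t$, then*

$$I(T;S)\le\frac{\ell\sinh^2(a/4)}{1+\ell\sinh^2(a/4)}\;E.$$

*For $\ell=1$ the last factor is $\tanh^2(a/4)$, and neither constant can be lowered.*

*Proof.* Take the potential

$$\Phi(u)=\frac1{\sinh^2(a/4)}\sum_cu_c\log\frac{mu_c}{|u|}.$$

For this choice, condition (6) reads

$$\Big(\sum_cb_cz_c\Big)\Big(\sum_cz_c\Big)\le\cosh^2(a/4)\,|u|\sum_c\frac{b_cz_c^2}{u_c},$$

which is an inequality of Kantorovich type. To verify it, rescale $b$ into $[e^{-a/2},e^{a/2}]^m$. The left side is at most $\big(\sum_c\frac{b_c+1}{2}z_c\big)^2$. Now apply Cauchy–Schwarz together with $(b_c+1)^2/(4b_c)\le\cosh^2(a/4)$.

Lemma 1 gives $\sum_iI(T_i;S|T_{-i})\le\ell\sinh^2(a/4)\,\Sigma$. The letters of $T$ are independent, so this sum is at least $I(T;S)$. The second bound follows because (3) gives $E\ge\Sigma+I(T;S)$.

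For sharpness, apply Theorem 1 with $m=2$ and $\Delta\mu_r\le\log2$, and let $x\uparrow1/2$. Then $D_2/\sigma_2\to1/\Gamma(1/4)=\sinh^2(a/4)$. ∎

## 5 Discussion

For autonomous copiers that sense one site at a time, Eq. (4) gives the full trade-off between error and dissipation in the long-chain limit. It is a benchmark for proofreading of the kind sought in [5]: no mechanism in the class lies below it, and some come arbitrarily close. Binding energies of intermediates drop out of the bound. Only the discrimination in the transition states matters, as was observed for particular schemes in [8].

The results also explain the unit efficiency found in [12]. In the one-step model a single transition state senses the whole chain, and the dissipation per monomer can fall as $1/L$. With a bounded footprint, Proposition 5 keeps the efficiency away from one at every length. This proves a quantitative form of the prediction in [1] for the networks considered here.

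Several limits should be kept in mind. The exact formula needs footprint one and equal treatment of mismatches, and we prove that it is attained only as $L\to\infty$. The optimal networks are large, and we have put no price on speed or size. Real polymerases dissipate far more than (13), so the closeness of $m^*$ to four is not evidence that evolution minimized dissipation. Other arguments for four letters rest on metabolism in an RNA world [19] or on quantum search [20]. What Theorem 2 shows is that the large optimal alphabet of [5] comes from charging the stored assembly energy. When only the unavoidable loss is charged, four letters are almost optimal for specific and accurate copying.
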